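# Hardness of Projective Clustering with Nearly Gaussian Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projective clustering asks for $k$ flats of dimension $j$ that minimize the average squared distance from $n$ points to their nearest flats. Ding and Xu gave an approximation scheme for *regular* instances, whose optimal clusters each hold an $\alpha$ fraction of the points and have coefficient of variation at most $\omega$ in every direction. Its running time is exponential in a polynomial of $j$. We show that exponential dependence on $j$ is unavoidable once $\omega$ exceeds the Gaussian value $\sqrt{\pi/2}$. For every such $\omega$ and every constant $R$, there are constants $k$ and $\alpha$ for which ratio $R$ cannot be achieved in polynomial time unless $\mathrm{NP}=\mathrm{RP}$. Under the randomized Exponential Time Hypothesis, it cannot be achieved in time $2^{j^{1-c}}\mathrm{poly}(n)$ for any $c>0$. In the hard instances, each optimal cluster has an affine image whose one-dimensional marginals are all close to normal. Two upper bounds, for fixed $k$, $\alpha$ and $\omega$, show that the threshold and the exponent are tight. The problem is solvable exactly in polynomial time if $\omega<\sqrt{\pi/2}$, and ratio $O(\omega^4)$ is achievable in time $2^{O(j)}$ times a polynomial for every $\omega$.

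## 1 Introduction

Given $n$ points in $\mathbb R^d$, projective clustering divides them into $k$ clusters and fits a $j$-flat to each. The case $j=0$ is $k$-means clustering, and the case $k=1$ is solved by the singular value decomposition. For $k\ge2$ and large $j$ the problem is intractable in general, so one looks for assumptions on the clusters that make it easier. This paper studies one such assumption, the regularity condition of Ding and Xu [7].

**Previous results:** Covering planar points by the minimum number of lines is NP-hard [16], and so is covering points in $\mathbb R^d$ by two hyperplanes [3]. Hence no finite approximation ratio is achievable in general. For fixed $k$ and $j$, Deshpande *et al.* [5] gave a PTAS. Bentert *et al.* [3] solve the problem exactly in $n^{O(dk(j+1))}$ time on the real RAM.

Ding and Xu call a cluster regular if, along every direction, its standard deviation is at most $\omega$ times its mean absolute deviation. Their main example is the Gaussian, for which $\omega=\sqrt{\pi/2}$. When every optimal cluster is regular and has at least $\alpha n$ points, they obtain ratio $1+\epsilon$ in $2^{\mathrm{poly}(kj\omega/(\epsilon\alpha))}nd$ time [7, Theorem 6]. The hardness results above give no guarantee of regularity. They leave open whether the dependence on $j$ could be polynomial, at least for $\omega$ near the Gaussian value.

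**Relations with Gaussian mixtures:** Results on mixtures suggest that it could. For fixed $k$, separated Gaussian components can be clustered in time polynomial in the dimension, and this extends to other distributions with suitable sum-of-squares certificates [1,2]. The lower bounds we know of for Gaussian components use many parallel thin layers. They hold for statistical query algorithms [6], or under lattice assumptions when the number of components grows with the dimension [4,11]. We use the same layered shape, but keep $k$ constant and reduce from 3-SAT.

## 2 Main Results and Techniques

Point sets are finite multisets, and expectations over them are uniform.

**Definition 1 (Regular Instance [7]).** A set $C$ is *$\omega$-regular* if every linear function $\psi$ satisfies
$$\big(\mathbb E_C(\psi-\mathbb E_C\psi)^2\big)^{1/2}\le\omega\,\mathbb E_C|\psi-\mathbb E_C\psi|.$$
An instance $P$ of $(k,j)$-projective clustering is *$(\omega,\alpha)$-regular* if it has an optimal clustering whose clusters are all $\omega$-regular and have at least $\alpha|P|$ points.

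**Definition 2 ($\delta$-Gaussian Set).** A set $X$ is *$\delta$-Gaussian* if, for every unit vector $v$, the variable $v\cdot x$ with $x\in X$ can be coupled with a standard normal $g$ so that $\mathbb E(v\cdot x-g)^2\le\delta^2$. In other words, every marginal is within $\delta$ of $N(0,1)$ in the Wasserstein distance $W_2$. A set is *affinely $\delta$-Gaussian* if an invertible affine map makes it $\delta$-Gaussian.

The randomized Exponential Time Hypothesis (rETH) states that no bounded-error algorithm decides 3-SAT formulas of size $s$ in time $2^{o(s)}$.

### 2.1 Main Results

- **Lower bound (Theorem 2):** For every $\omega>\sqrt{\pi/2}$ and $R\ge2$, there are constants $k,1/\alpha\le R^{O_\omega(1)}$ for which ratio $R$ is hard on $(\omega,\alpha)$-regular instances with $d=j+1$. Polynomial time is impossible unless $\mathrm{NP}=\mathrm{RP}$, and time $2^{j^{1-c}}\mathrm{poly}(n)$ is impossible under rETH. For any $\delta>0$, the same holds for affinely $\delta$-Gaussian optimal clusters, with constants depending on $\delta$.

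- **Tightness of the threshold (Theorem 3):** For fixed $\omega<\sqrt{\pi/2}$, regular clusters have bounded dimension. For fixed $k$, the problem is then solvable exactly in polynomial time.

- **Tightness of the exponent (Theorem 4):** For fixed $k$, $\omega$ and $\alpha$, ratio $O(\omega^4)$ is achievable in $2^{O(j)}\mathrm{poly}(n,d)$ time.

**Comparisons with previous results:** The lower bound uses the regularity condition of [7] unchanged. It shows that their exponential dependence on $j$ is needed even if $1+\epsilon$ is replaced by a large constant. Unlike the bounds in [4,6,11], it assumes only the worst-case hardness of 3-SAT. In exchange, the clusters are only approximately Gaussian. Since $k$ is chosen after $\delta$, there is no conflict with [1,2], whose hypotheses are stronger. We do not settle the case $k=2$, the single value $\omega=\sqrt{\pi/2}$, or the exponent of $j$ for ratios near 1.

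### 2.2 Key Techniques

Linear equations modulo 1 are hard to solve approximately, but the coefficient vectors in hard systems are sparse and far from Gaussian. *Gaussian padding* hides them among many random equations. These are satisfied by extra variables, whatever the original assignment is. Locally dense codes [9] use extra variables in a similar way. Our existence proof boosts a weak second moment bound by concentration, following Frieze [10].

Next, each equation becomes a stack of points at unit spacing, and a solution becomes a family of parallel hyperplanes. The main difficulty is that regularity must hold for the *optimal* clusters, which we cannot compute. A hyperplane that takes many points from a single stack could already spoil it. We therefore add *guards*: hyperplanes held in place by heavy point clouds, which collect every point that is fitted poorly. Forcing flats by heavy points is a common device (see [3]). Finally, we put a price on hyperplanes, as in Lagrangian relaxation [14], to choose their number so that each one fits well.

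## 3 Properties of $\delta$-Gaussian Sets

This section states two elementary lemmas, which are proved in Appendix A.

**Lemma 1.** *Let $X$ be $\delta$-Gaussian.*

- *(a) If $\delta<\sqrt{2/\pi}$, every affine image of $X$ is $\frac{1+\delta}{\sqrt{2/\pi}-\delta}$-regular.*
- *(b) A slab of width $b$ contains at most a $b+2\delta^{2/3}$ fraction of $X$.*
- *(c) If the points are moved by root mean square at most $\epsilon$ along each unit vector, the result is $(\delta+\epsilon)$-Gaussian.*
- *(d) If $Y$ is $\delta'$-Gaussian, then $X\times Y$ is $(\delta+\delta')$-Gaussian.*
- *(e) A subset containing a $1-\epsilon\ge1/2$ fraction of $X$ is $(2\delta+3\epsilon^{1/4})$-Gaussian.*
- *(f) Suppose that $Y$ forms at most an $\epsilon$ fraction of $X\cup Y$ and has second moment at most $B^2$ along each unit vector. Then $X\cup Y$ is $(\delta+\sqrt\epsilon(B+1))$-Gaussian.*

**Lemma 2.** *For every $\delta>0$ there is $C$ such that $N\ge CD$ independent standard Gaussian points in $\mathbb R^D$ are $\delta$-Gaussian with probability $1-o(1)$ as $D\to\infty$. In particular, $D^2$ such points are $o(1)$-Gaussian with probability $1-o(1)$.*

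From now on, $o(1)$ refers to growing dimension with all constants fixed. Gaussian samples in $\mathbb R^D$ are rounded to precision $D^{-10}$, which affects only the $o(1)$ terms.

## 4 Gaussian Padding

Let $\|u\|_{\mathbb T}$ be the distance from $u$ to the nearest integer. We use the following theorem of Moshkovitz and Raz [17], which strengthens Håstad's [12]. A 3-SAT formula of size $s$ can be mapped in polynomial time to $q=s^{1+o(1)}$ linear equations modulo 2, each on at most three variables. If the formula is satisfiable, some assignment satisfies a $1-o(1)$ fraction of them. Otherwise, no assignment satisfies more than a $1/2+o(1)$ fraction.

**Algorithm Gaussian-Padding**

**Input:** Such a system, in which variable $v$ occurs in $d_v\ge1$ equations, and an integer constant $C_0$.

**Output:** A list of rows $(x,\theta)\in\mathbb R^D\times\{0,\frac12\}$, where $D=4q+1$.

1. Reserve $3q$ coordinates for the variables, one *shift* coordinate, and $q$ *free* coordinates. Let $e_v$ be the unit vector of variable $v$, and let $\lambda_v=\lceil\sqrt{q/d_v}\rceil$.
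2. For an equation with variable set $U$ and right side $b$, create five *test rows*. These are $(\sum_{v\in U}\lambda_ve_v,\,b/2)$, the rows $(2\lambda_ve_v,0)$ for $v\in U$, and $4-|U|$ copies of $(0,0)$.
3. Create $N=C_0q$ *padding rows* $(g,0)$, with independent standard Gaussian vectors $g$.
4. Draw $D^2$ further standard Gaussian vectors $h$. Replace each row $(x,\theta)$ by the $D^2$ rows $(x+h/\sqrt D,\theta)$.

**Theorem 1.** *For every $0<\delta\le1/100$ there are $C_0$, $C$ and $\beta>0$ with the following property. For every $0<\eta<1/100$ there is $K\le\eta^{-C}$ such that, with probability $1-o(1)$, the output rows $(x_i,\theta_i)$, $i\in I$, satisfy:*

- *(i) The set $\{x_i\}$ is $\delta$-Gaussian, $|x_i|\le D$ for all $i$, and every slab of width $1/D$ contains an $o(1)$ fraction of the $x_i$.*
- *(ii) If the formula is satisfiable, some $w$ with $|w|\le K$ has $\mathbb E_i\|w\cdot x_i-\theta_i\|_{\mathbb T}^2\le\eta$.*
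- *(iii) Otherwise, $\mathbb E_i\|w\cdot x_i+c-\theta_i\|_{\mathbb T}^2\ge\beta$ for all $w$ and $c$.*

The proof needs the following lemma.

**Lemma 3 (Padding Lemma).** *Fix $0<\epsilon<1/2$ and $w_0\in\mathbb R^{3q}$, and let $L=1+\epsilon^{-4}$. With probability $1-o(1)$ over the padding vectors $g_1,\dots,g_N$, there is $u\in\mathbb R^q$ with $|u|\le L\epsilon^{-C_0}$ such that $w_u=(w_0,L,u)$ satisfies*
$$\frac1N\sum_{i=1}^N\|g_i\cdot w_u\|_{\mathbb T}^2\le3\epsilon^2 .$$

*Proof.* Let $\mathcal U$ be a maximal $L$-separated subset of the ball of radius $L\epsilon^{-C_0}$ in $\mathbb R^q$. Comparing volumes gives $|\mathcal U|\ge\epsilon^{-N}$. Let $Y$ count the $u\in\mathcal U$ with $\|g_i\cdot w_u\|_{\mathbb T}\le\epsilon$ for all $i$.

The sum of a density over a translate of $\mathbb Z$ differs from 1 by at most the total variation of that density. So a normal variable of variance at least $L^2$, taken modulo 1, has density in $[1-1/L,1+1/L]$. Hence
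$$\mathbb EY\ge|\mathcal U|\big(2\epsilon(1-1/L)\big)^N\ge1 .$$

For $u\ne u'$, the variable $g\cdot(w_{u'}-w_u)$ has variance at least $L^2$ and does not involve the shift coordinate. Conditioned on all the other coordinates, $g\cdot w_u$ has variance $L^2$. Thus $(g\cdot w_u,g\cdot w_{u'})$ modulo 1 has joint density at most $(1+1/L)^2$. It follows that
$$\frac{\mathbb EY^2}{(\mathbb EY)^2}\le1+\Big(\frac{L+1}{L-1}\Big)^{2N}\le2e^{4N\epsilon^4}.$$

Let $\Phi=\min_{u\in\mathcal U}\frac1N\sum_i\|g_i\cdot w_u\|_{\mathbb T}^2$. By Cauchy–Schwarz,
$$\Pr[\Phi\le\epsilon^2]\ge\Pr[Y>0]\ge\tfrac12e^{-4N\epsilon^4}.$$
Changing one $g_i$ changes $\Phi$ by at most $1/(4N)$. By McDiarmid's inequality, $\Phi$ deviates from its mean by $\epsilon^2$ in a given direction with probability at most $e^{-32N\epsilon^4}$. For large $N$, the lower tail forces $\mathbb E\Phi<2\epsilon^2$. The upper tail then proves the lemma. ∎

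*Proof (of Theorem 1).* (i) We have $q\le d_v\lambda_v^2\le4q$. So the second moment of the test rows along a unit vector $w$ is at most
$$\frac7{5q}\sum_vd_v\lambda_v^2w_v^2\le9.$$
Choose $C_0$ so that the padding rows are $\delta/4$-Gaussian (Lemma 2) and $4\sqrt{5/C_0}\le\delta/4$. By Lemma 1(f), the rows are $\delta/2$-Gaussian after Step 3. The vectors $h$ are $o(1)$-Gaussian, so Step 4 adds only $o(1)$, by Lemma 1(c). For each fixed $x$, a slab of width $1/D$ confines $h$ to a slab of width $1/\sqrt D$, and Lemma 1(b) applies. With high probability, all rows have norm $O(\sqrt D)$.

(ii) Let $(t_v)$ be a 0/1 assignment that satisfies a $1-o(1)$ fraction of the equations. Let $w_0$ have entries $t_v/(2\lambda_v)$, so that $|w_0|^2\le\sum_vd_v/(4q)\le1$. All test rows of satisfied equations have error zero. Apply Lemma 3 with $\epsilon=\sqrt\eta/2$, and take $K=1+L+L\epsilon^{-C_0}$. Step 4 changes $w\cdot x$ by root mean square $O(K/\sqrt D)$. The mean squared error is therefore at most $3\eta/4+o(1)$.

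(iii) Fix $h$ and absorb $w\cdot h/\sqrt D$ into $c$. Let $t_v$ be the integer nearest to $2\lambda_vw_v$. Suppose that all five test rows of an equation have error at most $1/20$. Then $\|c\|_{\mathbb T}\le1/20$, and $|\lambda_vw_v-t_v/2|\le1/20$ for $v\in U$. Hence
$$\Big\|\sum_{v\in U}t_v/2-b/2\Big\|_{\mathbb T}\le\frac14,$$
which means that $(t_v\bmod 2)$ satisfies the equation. At least $q/3$ equations are not satisfied, so $\beta=1/(1200(C_0+5))$ works. ∎

## 5 Lower Bound for Regular Projective Clustering

**Theorem 2.** *For every $\delta>0$ and $R\ge2$ there are $k$ and $\alpha$, with $k,1/\alpha\le R^{O_\delta(1)}$, such that the following holds. Consider instances $P\subset\mathbb Q^{j+1}$ of $(k,j)$-projective clustering in which every cluster of every optimal clustering is affinely $\delta$-Gaussian and has at least $\alpha|P|$ points. On these instances, no randomized algorithm achieves ratio $R$ with probability $2/3$*

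- *in polynomial time, unless $\mathrm{NP}=\mathrm{RP}$;*
- *in time $2^{j^{1-c}}$ times a polynomial, for any $c>0$, unless rETH fails.*

*By Lemma 1(a), the same holds for $(\omega,\alpha)$-regular instances, for every $\omega>\sqrt{\pi/2}$.*

### 5.1 Reduction Outline

We build $M+1$ instances $P_0,\dots,P_M$, where $M$ is a constant. In $P_\ell$, guards take up $k-\ell$ of the hyperplanes, and the other $\ell$ are free to fit $M$ layers of points. If the formula is unsatisfiable, every instance has large cost. If it is satisfiable, one instance has small cost and nearly Gaussian optimal clusters.

It suffices to obtain affinely $9\delta$-Gaussian clusters for rational $\delta\le1/100$. Throughout, we assume that the conclusions of Theorem 1 hold, and that $j=D+1$ is large.

### 5.2 Layers and Guards

**Parameters:** Choose an integer $A$ such that the standard normal conditioned on $[-A,A]$ is within $\delta/2$ of $N(0,1)$ in $W_2$. Discretizing it gives a symmetric $\delta$-Gaussian set $\Xi\subset[-A,A]$ of rationals, with second moment $\nu\le2$.

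Let $\sigma$ be the largest reciprocal of an integer with $\sigma\le1/(100A)$ and $\sigma^2\le\beta/(200R)$. Set
$$\zeta=\delta^4\sigma^2/A,\qquad \eta=\zeta^2,$$
and take $K$ from Theorem 1. Then set
$$M=\lceil(2K+1)/\eta\rceil,\qquad S=100AM,\qquad k=2M+2S,$$
$$\chi=\frac{\sigma^2M}{S},\qquad\varphi=\frac{\zeta}{k^2|\Xi|},\qquad\kappa=\frac\zeta{10M}.$$
Let $\rho$ be the largest reciprocal of an integer with
$$30\rho\Big(A+\sqrt{2M/(\varphi\chi)}\Big)\le\kappa\varphi^2,\tag{1}$$
and let $W=\chi/\rho^2$. All these constants and their reciprocals are at most $R^{O_\delta(1)}$.

Now multiply the conditioned normal by $S/A$, round it to an integer, and approximate the probabilities by rationals. This gives a multiset $Z$ of integers in $[-S,S]$. Each value has frequency at most $A/S$, and $(A/S)Z$ is $\delta$-Gaussian.

We write points as $(x,z,y)\in\mathbb R^{j-1}\times\mathbb R\times\mathbb R$. Points have rational *masses*, which are realized by repetition. The *cost* of a solution is the sum of mass times squared distance.

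**Algorithm Layers-and-Guards**

**Input:** The rows $(x_i,\theta_i)$ and an integer $0\le\ell\le M$.

**Output:** The instance $P_\ell$.

1. For $m=1,\dots,M$, create *layer* $m$, of total mass 1. It consists of the points
$$(x_i,\;z,\;m+\theta_i+\sigma\xi),\qquad i\in I,\ z\in Z,\ \xi\in\Xi .$$
2. Draw a set $H$ of $j^2$ standard Gaussian points $h=(h',h_j)\in\mathbb R^{j-1}\times\mathbb R$.
3. For each of the $k-\ell$ integers $t$ in $[1-S,\,2M+S-\ell]$, define the *guard* $G_t(z)=t+\frac14+(1+t/j)z$. Create the *cloud* $B_t$, of total mass $W$, with the points
$$\big(j^2h',\;j^{10}h_j,\;G_t(j^{10}h_j)+\rho\xi\big),\qquad h\in H,\ \xi\in\Xi .$$
4. Multiply all $x$- and $z$-coordinates by $j^{40}$.

**Success probability:** With probability $1-o(1)$, the set $H$ is $o(1)$-Gaussian and every $h\in H$ has $|h|\le j$ and $|h_j|\ge j^{-3}$. We assume this from now on.

Below, $x$ and $z$ denote the coordinates before Step 4, and distances are measured after it. The distance to a hyperplane then has the form
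$$|by-w\cdot x-az-c|,\qquad\text{where } b\ge0 \text{ and } b^2+j^{-80}|(w,a)|^2=1 .$$
Call the hyperplane *steep* if $|(w,a)|>j^{20}$. If it is not steep, we identify it with the function $f(x,z)=w\cdot x+az+c$. All input points have $|y|\le j^{12}$, so their distance to it is $|y-f(x,z)|\pm j^{-28}$.

The guard nearest to a layer point $p$ is $G_{m-z}$. Its squared distance is $\mathrm{pen}(p)+o(1)$, where
$$\mathrm{pen}(p)=(\theta_i+\sigma\xi-\tfrac14)^2\in[0.24^2,\,0.26^2].$$
All other guards are at distance more than $0.7$. The total penalty of the layers is $T=M(\frac1{16}+\nu\sigma^2)$.

**Definition 3 (Gain).** The *gain* of a hyperplane $F$ at a layer point $p$ is $\max\{0,\mathrm{pen}(p)-\mathrm{dist}(p,F)^2\}$. For a family $\mathcal F$, let $\Gamma(\mathcal F)$ be the sum over layer points of mass times the largest gain of a member of $\mathcal F$. Let $V(\ell)$ be the supremum of $\Gamma$ over families of $\ell$ hyperplanes.

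For a non-steep $F$, let $u(i,z)$ be $f(x_i,z)$ minus the nearest of the numbers $1+\theta_i,\dots,M+\theta_i$. Define
$$\mathrm{err}(F)=\mathbb E_{i,z}\min\{u^2,1/40\}.$$

**Lemma 4 (Gain Lemma).** *A non-steep hyperplane $F$ has $\Gamma(F)\le\frac1{16}-\mathrm{err}(F)+o(1)$. A steep one has $\Gamma(F)\le\frac1{100}$, and is within distance 1 of only an $o(1)$ fraction of each cloud.*

*Proof.* Let $F$ be non-steep, and fix $(i,z)$. Only the nearest layer can give positive gain. If $|u|\le1/5$, then $|\sigma\xi-u|\le0.21$ for all $\xi$, and the gain averaged over $\xi$ is
$$\tfrac1{16}+\nu\sigma^2-(u^2+\nu\sigma^2)+o(1)=\tfrac1{16}-u^2+o(1).\tag{2}$$
If $|u|>1/5$, it is at most $0.26^2-0.19^2+o(1)<\frac1{16}-\frac1{40}$.

Now let $F$ be steep. Points within distance 1 of it satisfy $|w\cdot x+az+c|\le2j^{12}$. For cloud points, this confines $h$ to a slab of width $o(1)$, and Lemma 1(b) applies.

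For layer points there are two cases. If $|w|\ge j^{15}$, then for each $z$ the condition confines $x_i$ to a slab of width less than $1/D$, so these points have mass $o(1)$. Otherwise $|w\cdot x_i|\le j^{16}$ and $|a|\ge j^{19}$. Then only one value of $z$ is possible, and the mass is at most $MA/S=1/100$. Each gain is less than 1, which finishes the proof. ∎

Consider a solution in which every point is assigned to a nearest hyperplane, with ties broken arbitrarily. A hyperplane is *attached to $t$* if it receives at least a $\varphi$ fraction of $B_t$. It is *free* if it is attached to no $t$. Since $\varphi\le1/k$, each $t$ has an attached hyperplane.

**Lemma 5 (Guard Lemma).** *Suppose that the solution has cost at most $M$, and let $F$ be attached to $t$. Then $F$ is non-steep, and $|f-G_t|\le\kappa$ at all layer points. Moreover, $F$ is within distance $j$ of every point of $B_t$, and at distance at least $j^5$ from every point of the other clouds.*

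*Proof.* By Markov's inequality, a $\varphi/2$ fraction of $B_t$ lies within $\sqrt{2M/(\varphi W)}<1$ of $F$. So $F$ is non-steep, by Lemma 4.

Use the coordinates $h=(x/j^2,z/j^{10})$, and write $f-G_t=v\cdot h+c'$. Let $\Delta=\sqrt{2M/(\varphi W)}+\rho A$. A $\varphi/2$ fraction of $H$ satisfies $|v\cdot h+c'|\le\Delta+o(1)$. Lemma 1(b) therefore gives $|v|\le5\Delta/\varphi$. By Chebyshev's inequality, one of these $h$ also has $|v\cdot h|\le3|v|/\sqrt\varphi$. Together with (1), this gives
$$|v|+|c'|\le22\Delta/\varphi^2\le\kappa .$$

Layer points have $|h|\le1$ and cloud points have $|h|\le j$. So $|f-G_t|$ is at most $\kappa$ at the former and at most $\kappa j$ at the latter. Finally, cloud points have $|z|\ge j^7$, so distinct guards differ there by at least $j^6-k$. ∎

Lemma 5 has three consequences. No hyperplane is attached to two clouds, so the free ones form a family $\mathcal F$ of at most $\ell$ hyperplanes. The squared distance from a layer point $p$ to its nearest attached hyperplane is $\mathrm{pen}(p)\pm\kappa$. Hence
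$$\text{cost of the layers}\ \ge\ T-\Gamma(\mathcal F)-\zeta/10.\tag{3}$$

### 5.3 Proof of Theorem 2

**Claim (1).** *If the formula is unsatisfiable, every solution of every $P_\ell$ has cost at least $\beta M/20$.*

*Proof.* We may assume that the cost is at most $M$. Note that $\min\{u^2,1/40\}\ge\|u\|_{\mathbb T}^2/10$. Applying Theorem 1(iii) for each $z$ gives $\mathrm{err}(F)\ge\beta/10$ for every non-steep $F$. By Lemma 4,
$$\Gamma(\mathcal F)\le M(\tfrac1{16}-\tfrac\beta{10})+o(1).$$
The claim follows from (3). ∎

For the remaining claims, suppose that the formula is satisfiable. Fix $\ell\in\{0,\dots,M\}$ that maximizes $V(\ell)-\ell(\frac1{16}-\zeta)$. In particular,
$$V(\ell-r)\le V(\ell)-r(\tfrac1{16}-\zeta)\qquad(0\le r\le\ell).\tag{4}$$

**Claim (2).** *We have $\ell\ge(1-4\zeta)M$, and $P_\ell$ has optimal cost at most $9\sigma^2M$.*

*Proof.* Take $w$ from Theorem 1(ii), and use the hyperplanes $w\cdot x+m$ for $m=1,\dots,M$. Write $w\cdot x_i-\theta_i=n_i+\epsilon_i$, where $n_i\in\mathbb Z$ and $|\epsilon_i|\le1/2$.

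For row $i$, at least $M-|n_i|$ layers have a hyperplane at offset $\epsilon_i$. Each of them contributes gain at least $\frac1{16}-2\epsilon_i^2-o(1)$. This follows from (2) if $|\epsilon_i|\le1/5$, and is trivial otherwise. Since $\mathbb E|n_i|\le2K+1\le\eta M$, we get $V(M)\ge M(\frac1{16}-3\eta)$.

By the choice of $\ell$,
$$V(\ell)-\ell/16+\ell\zeta\ge M(\zeta-3\zeta^2).$$
Lemma 4 gives $V(\ell)\le\ell/16+o(1)$, so $\ell\ge(1-4\zeta)M$. The same inequality then gives $V(\ell)\ge M/16-\zeta M$.

Using the guards themselves as the other $k-\ell$ hyperplanes, we obtain
$$\mathrm{Opt}\le T-V(\ell)+(k-\ell)\nu\chi+o(1).\tag{5}$$
Since $k\le3S$, this is at most $(2\sigma^2+\zeta+6\sigma^2)M+o(1)\le9\sigma^2M$. ∎

Now fix any optimal clustering of $P_\ell$, together with its best-fit hyperplanes. By optimality, each point is assigned to a nearest hyperplane. Let $C_F$ denote the cluster of $F$.

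**Claim (3).** *There are exactly $\ell$ free hyperplanes. Each free $F$ is non-steep and has $\mathrm{err}(F)\le3\zeta$. Its total gain on the layer points outside $C_F$ is at most $3\zeta$.*

*Proof.* Let $|\mathcal F|=\ell-r$. Then at least $k-\ell-r$ clouds have exactly one attached hyperplane. In such a cloud, less than a $k\varphi$ fraction of the points are assigned elsewhere. So for all but a $k\varphi|\Xi|=\zeta/k$ fraction of the $h\in H$, the attached hyperplane is nearest to all the points generated by $h$. Their heights have variance $\rho^2\nu$. Hence the cloud costs at least $(1-\zeta/k)\nu\chi-o(1)$.

Add these costs to (3) and compare with (5). Since $\nu\chi\le1/100$, we get
$$\Gamma(\mathcal F)\ge V(\ell)-r/100-\zeta/4 .$$
By (4), this forces $r=0$. Applying (4) again, every free $F$ satisfies
$$\Gamma(\mathcal F)-\Gamma(\mathcal F\setminus\{F\})\ge\tfrac1{16}-\tfrac54\zeta .$$

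A point assigned to another free hyperplane contributes nothing to this difference. A point assigned to an attached hyperplane contributes at most $\kappa$ per unit of mass, and $\kappa M=\zeta/10$. Thus the gain of $F$ on $C_F$ is at least $\frac1{16}-2\zeta$. Lemma 4 gives all the remaining assertions. ∎

**Claim (4).** *Each free hyperplane $f=w\cdot x+az+c$ has $|a|S\le1/100$ and receives no cloud point.*

*Proof.* Let $\epsilon=\sqrt{6\zeta}$. By Claim (3), $|u|\le\epsilon$ with probability at least $1/2$ over $(i,z)$. Fix an $i$ for which this holds with probability at least $1/2$ over $z$.

Suppose that $a\ne0$. As $z$ varies, $f(x_i,z)$ comes within $\epsilon$ of at most $\min\{M,2|a|S+2\}$ of the numbers $m+\theta_i$. Each of these accounts for at most $2\epsilon/|a|+1$ integers $z$. Hence
$$\frac12\le\frac AS\Big((2|a|S+2)\frac{2\epsilon}{|a|}+M\Big)=4A\epsilon+\frac{4A\epsilon}{|a|S}+\frac1{100}.$$
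Since $A\epsilon<10^{-5}$, this gives $|a|S\le16A\epsilon\le1/100$.

At least half of the rows then have $|w\cdot x_i+c|\le M+1$. By Theorem 1(i), $|w|=O(j)$ and $|c|=O(j^2)$. Cloud points have $|x|\le j^3$ and $|z|\ge j^7$, and each guard has slope $1+o(1)$ in $z$. So every cloud point is at distance at least $j^6$ from $f$. By Lemma 5, an attached hyperplane is closer. ∎

**Claim (5).** *The cluster of each free hyperplane $F$ has mass at least $1/2$ and is affinely $9\delta$-Gaussian.*

*Proof.* A *column* consists of the $M$ layer points that share an index $(i,z,\xi)$. Copies of a repeated point are placed in different columns.

Every layer point is within $0.27$ of an attached hyperplane. So $C_F$ contains at most one point of each column. That point lies in the layer nearest to $F$, and its column has $|u|\le0.3$.

Let the *core* of $F$ consist of the points of $C_F$ whose columns have $|u|\le1/10$. By Claim (3), the columns with $|u|>1/10$ form at most a $300\zeta$ fraction. In each other column, the point in the nearest layer has gain at least $1/25$. So those of these points that lie outside $C_F$ have mass at most $75\zeta$. Thus
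$$\text{the core of }F\text{ has mass at least }1-400\zeta .\tag{6}$$

Apply the invertible affine map
$$(x,z,y)\mapsto\big(x,\;Az/S,\;(y-f(x,z))/\sigma\big).$$
A point of $C_F$ goes to $(x_i,Az/S,\xi-u/\sigma)$. The full product set $\{x_i\}\times(A/S)Z\times\Xi$ is $3\delta$-Gaussian, by Lemma 1(d). By (6) and Lemma 1(e), the part of it indexed by $C_F$ is $8\delta$-Gaussian.

On $C_F$ we have $u^2\le4\min\{u^2,1/40\}$. So the displacement $u/\sigma$ has root mean square at most $\sqrt{24\zeta}/\sigma\le\delta$. Lemma 1(c) finishes the proof. ∎

**Claim (6).** *The cluster of the hyperplane attached to $t$ has mass at least $W\ge1$ and is affinely $4\delta$-Gaussian.*

*Proof.* By Claim (3), this hyperplane is unique. By Lemma 5 and Claim (4), its cluster consists of $B_t$ and some layer points. We first bound the mass $\mu$ of these layer points.

Call a pair $(i,m)$ *covered* if some core contains a point from row $i$ and layer $m$. Since $|a|S\le1/100$, all points with a covered pair lie within $0.14$ of a free hyperplane. None of them is assigned to an attached one.

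The cores are disjoint. By (6) and Claim (2), the points with uncovered pairs have mass at most $404\zeta M$. Among them, the hyperplane attached to $t$ can receive only those with $z=m-t$. Therefore
$$\mu\le404\zeta M\cdot A/S=404\delta^4\chi\le\delta^2\chi .$$

Apply the invertible affine map
$$(x,z,y)\mapsto\big(x/j^2,\;z/j^{10},\;(y-G_t(z))/\rho\big).$$
It sends $B_t$ to $H\times\Xi$, which is $(\delta+o(1))$-Gaussian. The layer points of the cluster go to points of norm at most $1/\rho$. They form at most a $\mu/W\le\delta^2\rho^2$ fraction of the cluster. By Lemma 1(f), the image is Gaussian with parameter $\delta+o(1)+\delta(1+\rho)\le4\delta$. ∎

The total mass is at most $M+kW$. So Claims (5) and (6) show that $P_\ell$ satisfies the promise of the theorem, with $9\delta$ in place of $\delta$ and with $\alpha=1/(2M+2kW)$.

Now suppose that an algorithm with ratio $R$ exists. Run it on all of $P_0,\dots,P_M$, stopping it at its time bound. Accept if some output has cost at most $9R\sigma^2M$, which is less than $\beta M/20$. By Claims (1) and (2), this decides the formula with probability at least $2/3-o(1)$.

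**Running time:** Each instance has $\mathrm{poly}(j)$ points with $O(\log j)$-bit coordinates, and $j=s^{1+o(1)}$. A polynomial-time algorithm would therefore put 3-SAT in BPP, which implies $\mathrm{NP}=\mathrm{RP}$. An algorithm running in time $2^{j^{1-c}}$ times a polynomial would decide 3-SAT in time $2^{o(s)}$. This proves Theorem 2. ∎

### 5.4 Tightness

The following upper bounds are stated for the real RAM. Both follow from standard arguments, which are given in Appendix B.

**Theorem 3.** *If $\omega<\sqrt{\pi/2}$, every $\omega$-regular set has affine dimension at most $\omega^2/(\pi/2-\omega^2)$. Hence, for fixed $k$ and $\omega<\sqrt{\pi/2}$, regular instances can be solved exactly in $\mathrm{poly}(n,d)$ time, for all $j$.*

**Theorem 4.** *For fixed $k$, $\omega$ and $\alpha$, a randomized algorithm achieves ratio $O(\omega^4)$ on $(\omega,\alpha)$-regular instances with probability $2/3$, in $2^{O(j)}\mathrm{poly}(n,d)$ time. The constant in the ratio is absolute.*

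The ratio in Theorem 4 does not depend on $k$. So for $\omega>\sqrt{\pi/2}$ and every sufficiently large constant $R$, Theorems 2 and 4 apply to the same class of instances. Under rETH, the optimal exponent of $j$ for that class is 1.

## A Proofs of Lemmas 1 and 2

*Proof (of Lemma 1).* Fix a unit vector $v$, and write $v\cdot x=g+e$ with $\mathbb Ee^2\le\delta^2$.

(a) The standard deviation is at most $1+\delta$. The mean absolute deviation is at least $\mathbb E|g|-\mathbb E|e-\mathbb Ee|\ge\sqrt{2/\pi}-\delta$. Regularity is preserved by affine maps.

(b) We have $\Pr[|e|>\delta^{2/3}]\le\delta^{2/3}$, and the density of $g$ is less than $1/2$.

(c) This is the triangle inequality for $W_2$.

(d) Couple the two factors independently and add the errors.

(e) Let $\mathcal A$ be the event that $x$ lies in the subset. Then $\mathbb E[e^2\mid\mathcal A]\le2\delta^2$. The law of $g$ is a mixture of its laws given $\mathcal A$ and given $\mathcal A^c$. So its squared $W_2$-distance from the former is at most
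$$2\epsilon\,\mathbb E[g^2\mid\mathcal A]+2\,\mathbb E[g^2\mathbf 1_{\mathcal A^c}]\le4\epsilon+2\sqrt{3\epsilon}\le9\sqrt\epsilon .$$

(f) Couple $X$ and $Y$ with the normal separately. The mean squared error is at most $\delta^2+\epsilon(B+1)^2$. ∎

*Proof (of Lemma 2).* Assume that $\delta\le1$, and let $G$ be the $N\times D$ matrix of samples. Let $\Psi(v)$ be the $W_2$-distance between $N(0,1)$ and the empirical law of the entries of $Gv$.

For a fixed unit vector $v$, the quantity $\Psi(v)$ is an $N^{-1/2}$-Lipschitz function of the standard Gaussian vector $Gv$. Its mean tends to zero as $N\to\infty$. Gaussian concentration therefore gives $\Pr[\Psi(v)>\delta/2]\le e^{-N\delta^2/32}$ for large $N$.

With probability $1-o(1)$ we have $\|G\|\le3\sqrt N$, and then $\Psi$ is 3-Lipschitz in $v$. A union bound over a $\delta/6$-net of the sphere, of size at most $(18/\delta)^D$, completes the proof. ∎

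## B Proofs of Theorems 3 and 4

*Proof (of Theorem 3).* Let the set have affine dimension $r\ge1$. By an affine map, give it mean zero and identity covariance in $\mathbb R^r$. For a uniformly random unit vector $v$ and a standard Gaussian $g\in\mathbb R^r$,
$$\mathbb E_v\mathbb E_p|v\cdot p|=\frac{\sqrt{2/\pi}}{\mathbb E|g|}\,\mathbb E|p|\le\sqrt{\frac2\pi\cdot\frac{r+1}r}.$$
Here we used $\mathbb E|p|\le\sqrt r$ and $\mathbb E|g|\ge r/\sqrt{r+1}$. Thus $\omega^2\ge\frac\pi2\cdot\frac r{r+1}$, which is the stated bound.

A regular instance therefore has an affine hull of constant dimension. If $j$ is at least this dimension, the problem is trivial. Otherwise, projecting the flats onto the hull increases no distance, so we can apply the exact algorithm of [3] inside the hull. ∎

*Proof (of Theorem 4).* We combine projection [8], enumeration of sample labels [13], and the small-ball method [15]. Costs are sums of squared distances.

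Project $P$ onto a best-fit subspace $E$ of dimension $\min\{d,k(j+1)\}$. The squared projection distances sum to at most $\mathrm{Opt}$. The projected optimal clusters $C_1,\dots,C_k$ remain $\omega$-regular. The projected optimal flats $F_1,\dots,F_k$ fit them with total cost at most $\mathrm{Opt}$.

On $C_i$, every affine function $\psi$ satisfies $\|\psi\|_2\le3\omega\,\mathbb E|\psi|$. The Paley–Zygmund inequality gives
$$\Pr\big[|\psi|\ge\|\psi\|_2/(6\omega)\big]\ge1/(36\omega^2).$$
Complements of slabs in $E$ have VC-dimension $O(kj)$. So for some $m=O_{k,\omega}(j)$, a sample $S_i$ of $m$ points from $C_i$ preserves all these probabilities up to $1/(72\omega^2)$, except with probability $1/(10k)$. In that case
$$\mathbb E_{C_i}\psi^2\le2592\,\omega^4\,\mathbb E_{S_i}\psi^2\qquad\text{for all }\psi .$$
The squared distance to a flat is a sum of squares of affine functions, so it satisfies the same inequality.

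Draw $O_k(m/\alpha)$ uniform points from $P$. With probability $0.9$ they include $m$ points from each cluster. Let $S_i$ be the first $m$ from $C_i$. Try all $2^{O(j)}$ ways of choosing $k$ disjoint $m$-subsets, fit a best $j$-flat in $E$ to each subset, and keep the cheapest solution.

For the correct choice, the cost within $E$ is at most
$$2592\,\omega^4\sum_i|C_i|\,\mathbb E_{p\in S_i}\mathrm{dist}(p,F_i)^2 .$$
By Markov's inequality, the sum is at most $10\,\mathrm{Opt}$ with probability $0.9$. Adding the projection cost gives ratio $O(\omega^4)$ with probability at least $0.7$. ∎
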